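# Optimal basket liquidation with finite time horizon for general risk-averse investors

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the liquidation of a basket by a fixed deadline in the Bachelier model with drift, possibly degenerate covariance, and strictly convex, continuously differentiable, superlinear impact costs. Schied and Schöneborn solved the associated singular Hamilton-Jacobi-Bellman equation for exponential utility and left the general case open. We show that for every concave nondecreasing utility function, smooth or not, the value function, if finite, is a classical solution at all portfolios that carry price risk. For bounded absolute risk aversion the equation also holds at riskless portfolios, where its second-order term extends continuously by zero. Optimal strategies exist among those with finite expected cost, and at the same portfolios they follow a continuous feedback law. For costs of power growth we determine exactly when the value function is finite. Finally, for zero drift, nondegenerate covariance, and costs that are sums of powers of a Euclidean norm, the optimal strategy for a single order determines a $C^2$ utility function with bounded risk aversion up to an affine transformation.

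## 1 Introduction

A trader who must close a large position by a given deadline is under two opposing pressures. Fast trading moves prices against her, while slow trading leaves the position exposed to volatility. Bertsimas and Lo [5] minimized the expected cost. Almgren and Chriss [2] and Almgren [1] weighed cost against variance over schedules fixed in advance, and Almgren and Lorenz [3] improved on such schedules by reacting to prices.

Schied and Schöneborn [16] formulated the problem for baskets in terms of expected utility; see also [18]. They wrote down its Hamilton-Jacobi-Bellman (HJB) equation and solved it for constant absolute risk aversion (CARA). In that case wealth factors out, a first-order equation remains, and the optimal strategy is deterministic. They left open whether the equation can be solved for other utility functions, and they conjectured that deterministic optimal strategies are peculiar to CARA.

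Without a deadline, time drops out of the equation, and classical solutions are known for smooth utility functions with bounded risk aversion [17, 19]. In the same situation, Min et al. [12] treated conditional value at risk for one asset with linear impact. With a deadline, the closest work is that of Lazgham [10, 11]. For risk aversion bounded above and away from zero, and partly under a moment assumption on the optimizer, he obtained an optimal strategy, differentiability of the value function in wealth, and a characterization as a viscosity solution. His results on classical solutions take smoothness in time and position as a hypothesis. Graewe et al. [7] constructed smooth solutions for a different liquidation problem, in which the value function is homogeneous in the position.

Our main result answers the first question of [16] for all market models considered there. The utility function need only be concave and nondecreasing, with a finite value function. The HJB equation then holds classically wherever the portfolio is risky, so kinks of the utility function are smoothed out although the noise acts on only one of the $d+1$ state variables. For bounded risk aversion the equation holds everywhere. We deduce a feedback formula and a stochastic form of the Hamilton equations of [16]. For the standard power-law costs, zero drift, and nondegenerate covariance, we then prove more than the conjecture: two investors with different continuous and bounded risk aversion functions never share an optimal strategy, not even for one order.

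The obstacle to regularity is that the equation has no diffusion in the position variables and that its Hamiltonian is only $C^1$. We first show that, for each fixed position, the value function solves a heat equation in time and wealth with a continuous source. A continuous source does not suffice for a classical solution. The missing information comes from running a nearly optimal strategy on a slightly different clock, which shows that the time derivative can fail to be continuous only through an upward jump. Liouville's theorem for the heat equation then excludes jumps.

Several ingredients are borrowed. Touching a concave value function from below goes back to Benveniste and Scheinkman [4]. Time changes were used for derivative estimates by Krylov [9], and rescaling combined with a Liouville theorem by Simon [20]. The pathwise bound on revenues and the martingale form of the first-order condition appear in Guasoni and Rásonyi [8]. Our existence proof for optimal strategies is the compactness argument of [8, 10].

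## 2 Statement of main results

An investor holds a basket $x\in\mathbb R^d$ and sells at rate $\xi_t$, so that her position is $X_t=x-\int_0^t\xi_s\,ds$. The unaffected prices move by $S_t=\sigma B_t+bt$, where $B$ is an $m$-dimensional Brownian motion, $\sigma\in\mathbb R^{d\times m}$, and $b\in\mathbb R^d$. We put
$$\Sigma:=\sigma\sigma^\top,\qquad a(x):=\tfrac12x^\top\Sigma x .$$
In the model of [16], the face value and the permanent impact contribute only a constant to the revenues. We include it in the initial wealth $r$. The revenues of a liquidation completed by time $T$ are then $R_T$, where
$$R_t=r+\int_0^tX_s\cdot dS_s-\int_0^tf(\xi_s)\,ds \tag{1}$$
and $f$ is the cost of temporary impact.

**Assumption 2.1** *The function $f:\mathbb R^d\to[0,\infty)$ is strictly convex and continuously differentiable, with $f(0)=0$ and $f(\xi)/|\xi|\to\infty$ as $|\xi|\to\infty$. The utility function $u:\mathbb R\to\mathbb R$ is concave, nondecreasing, and not constant.*

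The conditions on $f$ are those of [16]. We need no relation between $b$ and $\Sigma$. The convex conjugate $f^*$ is nonnegative and continuously differentiable, with $\nabla f^*=(\nabla f)^{-1}$ [14, Section 26].

Strategies are progressively measurable for the augmented filtration of $B$. A larger filtration would not change the value (Lemma 3.1). Let $\mathcal X^1(T,x)$ consist of the strategies with $X_T=0$ and $\mathbb E\int_0^Tf(\xi_t)\,dt<\infty$. Let $\mathcal X^\infty(T,x)$ be the subclass for which $X$ is bounded. For either class $\mathcal X$ we set
$$v(T,x,r):=\sup_{\xi\in\mathcal X(T,x)}\mathbb E[u(R_T)],\qquad T>0. \tag{2}$$
A strategy with bounded positions and infinite expected cost has expected utility $-\infty$, so $\mathcal X^\infty$ gives the value function of [16]. We always have $v<\infty$, and we call $v$ *finite* if $v>-\infty$ everywhere. Selling at a constant rate shows that $v$ is finite whenever $u$ is integrable for all normal distributions.

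The singular Cauchy problem posed in [16] is
$$v_T=a(x)v_{rr}+b\cdot x\,v_r-\inf_{\xi\in\mathbb R^d}\big(\xi\cdot\nabla_xv+v_rf(\xi)\big), \tag{3}$$
$$\lim_{T\downarrow0}v(T,x,r)=\begin{cases}u(r)&\text{if }x=0,\\-\infty&\text{if }x\ne0.\end{cases} \tag{4}$$

We call $u$ *regular* if it is differentiable, $u'>0$, and $\log u'$ is uniformly continuous. This includes every $u\in C^2$ with $u'>0$ and bounded absolute risk aversion $-u''/u'$. A regular $u$ grows at most exponentially, so its value function is finite. We put
$$U:=\begin{cases}\mathbb R^d&\text{if $u$ is regular,}\\ \{x:\Sigma x\neq0\}&\text{otherwise,}\end{cases}\qquad\quad D:=(0,\infty)\times U\times\mathbb R .$$

**Theorem 2.2** *Let $v$ be the value function for either class of strategies, and suppose that it is finite. Then $v\in C^1(D)$ and $v_r>0$ on $D$. The derivative $v_{rr}$ exists and is continuous on $\{\Sigma x\ne0\}$, and $a(x)v_{rr}$, defined as zero where $\Sigma x=0$, is continuous on $D$. Equation (3) holds at every point of $D$, and (4) holds for all $x$ and $r$.*

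Riskless portfolios do need separate treatment. If $b=0$ and $\Sigma x=0$, Jensen's inequality gives $v(T,x,r)=u(r-Tf(x/T))$, which is no smoother in $r$ than $u$. We make no claim about uniqueness for (3), (4); see [11] for a comparison principle.

For costs of power growth, the hypothesis of Theorem 2.2 can be made explicit.

**Proposition 2.3** *Suppose that $\Sigma\ne0$ and $c|\xi|^\kappa-C\le f(\xi)\le C(1+|\xi|^\kappa)$ for some $\kappa>1$ and $c,C>0$. For either class, $v$ is finite if and only if*
$$\log|u(-L)|=o\big(L^{(2\kappa-1)/(\kappa-1)}\big)\qquad\text{as }L\to\infty. \tag{5}$$

The exponent is $3$ for linear impact ($\kappa=2$) and $4$ for square-root impact ($\kappa=3/2$). It always exceeds $2$. Theorem 2.2 therefore covers investors for whom every risky deterministic strategy has expected utility $-\infty$.

To describe optimal strategies, let $p:=\nabla_xv/v_r$ on $D$ and $A:=-v_{rr}/v_r$ on $\{\Sigma x\neq0\}$. Both functions are continuous by Theorem 2.2. We write $\|\xi\|=(\xi^\top\Lambda\xi)^{1/2}$ for a symmetric positive definite matrix $\Lambda$.

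**Theorem 2.4** *Let $v$ be the value function for $\mathcal X^1$, suppose that it is finite, and fix $(T,x,r)$.*

*(a) There is an optimal strategy in $\mathcal X^1(T,x)$. It is unique if $u$ is strictly increasing.*

*(b) Every optimal strategy satisfies*
$$\xi_t=\nabla f^*\big(-p(T-t,X_t,R_t)\big)\qquad\text{for a.e. $(t,\omega)$ with }X_t\in U. \tag{6}$$
*If $u$ is regular, then every $\xi\in\mathcal X^1(T,x)$ satisfying (6) is optimal.*

*(c) Let $\Sigma x\ne0$. Denote by $Y_t,p_t,A_t$ the values of $v_r,p,A$ along an optimal strategy, and let $\zeta:=T\wedge\inf\{t:\Sigma X_t=0\}$. On $[0,\zeta)$,*
$$\dot X_t=-\nabla f^*(-p_t),\qquad dp_t=(A_t\Sigma X_t-b)\,dt+dN_t,\qquad dY_t=-A_tY_tX_t^\top\sigma\,dB_t, \tag{7}$$
*where $YN$ is a local martingale.*

*(d) If $d=1$, or if $f(\xi)$ depends only on $\|\xi\|$, then the two classes have the same value function, and there is an optimal strategy in $\mathcal X^\infty(T,x)$.*

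With constant $A$ and $N=0$, the first two equations in (7) are the Hamilton equations of [16]. In general, the CARA coefficient is replaced by the risk aversion of the value function, and the momentum acquires a martingale part under the measure given locally by the density $Y/Y_0$. Part (d) covers the cost functions proposed in [16]. For other $f$ we do not know whether the two value functions agree.

Our last theorem concerns the costs
$$f(\xi)=\sum_{j=1}^n\lambda_j\|\xi\|^{\kappa_j},\qquad\lambda_j>0,\quad\kappa_j>1. \tag{8}$$

**Theorem 2.5** *Let $b=0$, let $\Sigma$ be positive definite, and let $f$ be as in (8). Let $u_1,u_2\in C^2(\mathbb R)$ be concave, with positive derivatives and bounded absolute risk aversion. If their optimal strategies coincide for one triple $(T,x,r)$ with $x\neq0$, then $u_2$ is a positive affine transformation of $u_1$.*

*In particular, if such a utility function has a deterministic optimal strategy for one such triple, then it is exponential or linear.*

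**Example 2.6 (Conditional value at risk)** For $q\in(0,1)$, let $u(s)=\min(s,0)/q$. By [15], minimizing the conditional value at risk of $R_T$ at level $q$ amounts to maximizing $c+\mathbb E[u(R_T-c)]$ over $c\in\mathbb R$ and $\xi\in\mathcal X^1(T,x)$. By (11) below, the concave function $c\mapsto c+v(T,x,r-c)$ tends to $-\infty$ as $|c|\to\infty$, so it has a maximizer $c^*$. Hence an optimal strategy exists. At almost all times at which the portfolio is risky, it is given by the continuous feedback (6), with $R_t-c^*$ in place of $R_t$.

## 3 Proofs

We write $z=(x,r)$ and $Z_t=(X_t,R_t)$. A strategy is *$\delta$-optimal* if its expected utility is at least $v(T,z)-\delta$. For $\xi\in\mathcal X^1(T,x)$, the variable $\sup_t|X_t|$ is integrable. By the Burkholder-Davis-Gundy inequality, $\int X^\top\sigma\,dB$ is therefore a martingale and $\sup_t|R_t|$ is integrable.

Integration by parts gives the pathwise formula
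$$R_t=r+x\cdot S_t+\int_0^t\big(\xi_s\cdot(S_s-S_t)-f(\xi_s)\big)\,ds. \tag{9}$$
We also have $\int_0^Tb\cdot X_t\,dt=Tb\cdot x-\int_0^T(T-t)b\cdot\xi_t\,dt$. Apply Fenchel's inequality to one half of the cost and Jensen's inequality to the other half. With $k(T):=\frac12\int_0^Tf^*(-2sb)\,ds$, this gives
$$\int_0^T\big(b\cdot X_t-f(\xi_t)\big)dt\le Tb\cdot x+k(T)-\frac12\int_0^Tf(\xi_t)\,dt\le\ell(T,x), \tag{10}$$
where $\ell(T,x):=Tb\cdot x+k(T)-\frac T2f(x/T)$. Hence, for stopping times $\tau\le T$,
$$\mathbb E[R_T\,|\,\mathcal F_\tau]\le R_\tau+\ell(T-\tau,X_\tau)\ \text{ on }\{\tau<T\},\qquad v(T,x,r)\le u\big(r+\ell(T,x)\big). \tag{11}$$

In the following lemmas, $v$ is the value function of either class and is assumed to be finite.

**Lemma 3.1** *The function $v$ is the same for every filtration in which $B$ is a Brownian motion. It is concave in $z$, nondecreasing in $r$ and $T$, and satisfies (4). In the Brownian filtration, every admissible strategy and every stopping time $\tau<T$ satisfy*
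$$\mathbb E[u(R_T)\,|\,\mathcal F_\tau]\le v(T-\tau,Z_\tau). \tag{12}$$

**Proof:** Let $\xi$ be admissible in a larger filtration. Since future increments of $B$ are independent of the past, $\mathbb E[\xi_t\,|\,B]$ depends only on $(B_s)_{s\le t}$. It defines a strategy in the same class. By (9) and the convexity of $f$, its revenues are at least $\mathbb E[R_T\,|\,B]$, so it is at least as good as $\xi$. Thus $v$ is a supremum over nonanticipative functionals of the Brownian path.

For such a functional, freeze the path up to $\tau$. By the strong Markov property, for almost every frozen path the rest of the strategy is an admissible functional of $B_{\tau+\cdot}-B_\tau$ for the data $(T-\tau,X_\tau)$. Revenues are defined pathwise by (9), so (12) follows.

Concavity holds because $R_T$ is concave in $(z,\xi)$. Monotonicity in $r$ is clear. Monotonicity in $T$ holds because one may finish early and then do nothing. Finally, (4) follows from (11), from $v(T,0,r)\ge u(r)$, and from $u(-\infty)=-\infty$. $\square$

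**Lemma 3.2** *For each compact $\mathcal K\subset D$ there is a constant $C$ such that, for $(T,z)\in\mathcal K$, every supergradient of $v(T,\cdot)$ at $z$ has the form $y(p,1)$ with $1/C\le y\le C$ and $|p|\le C$.*

**Proof:** By monotonicity in $T$, the function $v$ is locally bounded. By concavity, its supergradients in $z$ are locally bounded as well. It remains to bound $y$ from below.

We first show that $v<\bar u:=\sup u$ on $D$. This follows from (11) unless $u$ attains its supremum. In that case $u$ is not regular, so $\Sigma x\neq0$ on $D$. For $t<T$, (9) and (11) give, for every strategy,
$$\mathbb E[R_T\,|\,\mathcal F_t]\le G_t:=r+k(T)+Tb\cdot x+x^\top\sigma B_t+\int_0^tf^*\big(\sigma(B_s-B_t)-(T-s)b\big)\,ds. \tag{13}$$
Let $L\ge1$, $t\le1$, and $e=\sigma^\top x/|\sigma^\top x|$. Let $E_{L,t}$ be the event that $|B_t+(L+1)e|\le1$ and $\sup_{s\le t}|B_s-\frac stB_t|\le1$. The Brownian bridge is independent of $B_t$, so for some $c=c(m)>0$,
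$$\mathbb P[E_{L,t}]\ge ce^{-5L^2/t},\qquad G_t\le r+k(T)+Tb\cdot x-L|\sigma^\top x|+t\sup_{|q|\le C_1L}f^*(q)\ \text{ on }E_{L,t}, \tag{14}$$
where $C_1=8|\sigma|+T|b|$. Choosing first $L$ large and then $t$ small, we get $u(G_t)<\bar u$ with positive probability. Hence $v(T,z)\le\mathbb E[u(G_t)]<\bar u$.

Now let $\mathcal K\subset[T_1,T_2]\times\mathcal K_0$, with $T_1>0$ and $\mathcal K_0\subset U\times\mathbb R$ compact. Put $\mu:=\max_{\mathcal K_0}v(T_2,\cdot)$ and choose $\mu'\in(\mu,\bar u)$. By monotone convergence, $v(T_1,x,r+L)\uparrow\bar u$ as $L\uparrow\infty$. By compactness, there is an $L>0$ for which this quantity exceeds $\mu'$ on all of $\mathcal K_0$. Concavity and monotonicity in $T$ then give $y\ge(\mu'-\mu)/L$. $\square$

**Lemma 3.3** *For each compact $\mathcal K\subset D$ there are $C>0$ and $t_0\in(0,1]$ such that, for $(T,z)\in\mathcal K$ and $0<t\le t_0$,*
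$$0\le v(T,z)-v(T-t,z)\le Ct, \tag{15}$$
*and every $t$-optimal strategy satisfies*
$$\begin{gathered}\mathbb E\int_0^t\big(|\xi_s|+f(\xi_s)\big)ds\le Ct,\qquad\mathbb E\sup_{s\le t}\Big|\int_0^s(X-x)\cdot dS\Big|\le Ct^{3/2},\\ \mathbb E\sup_{s\le t}\big|Z_s-(x,r+x^\top\sigma B_s)\big|\le Ct.\end{gathered} \tag{16}$$
*In particular, $v$ is locally Lipschitz continuous on $D$.*

**Proof:** Let $y(p,1)$ be a supergradient of $v(T-t,\cdot)$ at $z$. By (12), Lemma 3.2, and the superlinear growth of $f$, every strategy satisfies
$$\begin{aligned}\mathbb E[u(R_T)]&\le v(T-t,z)+y\,\mathbb E\int_0^t\big(b\cdot X_s-p\cdot\xi_s-f(\xi_s)\big)ds\\&\le v(T-t,z)+Ct-\frac y2\,\mathbb E\int_0^tf(\xi_s)\,ds .\end{aligned}$$
Together with $v(T-t,z)\le v(T,z)$, this proves (15) and the first bound in (16). It follows that $\mathbb E\sup_{s\le t}|X_s-x|\le Ct$. The Burkholder-Davis-Gundy inequality gives the second bound, and (1) gives the third. $\square$

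The next lemma is the converse of (12). Concavity makes a measurable selection theorem unnecessary.

**Lemma 3.4** *Let $B$ be a Brownian motion in some filtration, and let $\xi$ be given up to a stopping time $\tau$. Suppose that $(T-\tau,Z_\tau)$ lies in a compact set $\mathcal K\subset D$ on an event $F\in\mathcal F_\tau$. For every $\delta>0$, one can continue $\xi$ on $F$ by a mixture of finitely many admissible strategies so that $X_T=0$ and*
$$\mathbb E[u(R_T)\,|\,\mathcal F_\tau]\ge v(T-\tau,Z_\tau)-\delta\quad\text{on }F.$$
*In particular, if $(T-t,Z_t)\in\mathcal K$ for all $t\le\tau$, then*
$$v(T,z)\ge\mathbb E[v(T-\tau,Z_\tau)]. \tag{17}$$

**Proof:** Take a fine cubic grid in $(T,z)$. For each of the finitely many grid points near $\mathcal K$, choose a $\delta/2$-optimal functional of the Brownian path. Round $T-\tau$ down to a grid value $T'$. Write $Z_\tau=\sum_j\mu_jz_j$ as a convex combination of the vertices of its grid cube, with $\mathcal F_\tau$-measurable weights.

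After $\tau$, use the same convex combination of the strategies chosen for $(T',z_j)$, driven by $B_{\tau+\cdot}-B_\tau$. By concavity, the conditional expected utility is at least $\sum_j\mu_jv(T',z_j)-\delta/2$. The first assertion follows because $v$ is uniformly continuous near $\mathcal K$.

In the situation of (17), $X$ and $R$ are bounded up to $\tau$. By (1), the expected cost up to $\tau$ is then finite, so the concatenated strategy is admissible. Lemma 3.1 shows that its expected utility is at most $v(T,z)$. $\square$

**Lemma 3.5** *The derivative $v_r$ exists and is continuous and positive on $D$.*

**Proof:** Suppose first that $\Sigma x\neq0$. Let $L_1,L_2$ be supergradients of $v(T,\cdot)$ at $z$, viewed as linear forms, with $r$-components $y_1,y_2$. Put $\phi=\min(L_1,L_2)$. For a $t$-optimal strategy, (12) and monotonicity in $T$ give $v(T,z)-t\le\mathbb E[v(T,Z_t)]$. Hence, by (16),
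$$-t\le\mathbb E[\phi(Z_t-z)]\le\mathbb E[\phi(0,x^\top\sigma B_t)]+Ct=-\tfrac12|y_1-y_2|\,\mathbb E|x^\top\sigma B_t|+Ct .$$
The last expectation is a positive multiple of $\sqrt t$. So $y_1=y_2$, and $v_r$ exists.

Suppose next that $u$ is regular, and let $\omega$ be the modulus of continuity of $\log u'$. For $h>0$,
$$(1+e^{\omega(h)})\,u(s)\le u(s-h)+e^{\omega(h)}u(s+h).$$
This inequality is preserved under expectations and suprema, so it holds for $v(T,x,\cdot)$. Letting $h\downarrow0$ shows that the left derivative of this concave function is at most its right derivative. Thus $v_r$ exists for every $x$.

Positivity was shown in Lemma 3.2. Continuity holds because, when differentiable concave functions converge pointwise to a differentiable function, their gradients converge locally uniformly [14, Theorem 25.7]. $\square$

The central step is to convert a small change of the horizon or the position into a change of wealth.

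**Lemma 3.6** *Let $\mathcal K\subset D$ be compact, let $(e_0,e_1)\in\mathbb R\times\mathbb R^d$ be a unit vector, and let $\varepsilon>0$. There is an $h_0>0$ such that for each $(T,x,r)\in\mathcal K$ some $q\in\mathbb R$ satisfies*
$$v(T+he_0,x+he_1,r)\ge v(T,x,r)+hq-\varepsilon|h|\qquad\text{for all }|h|\le h_0. \tag{18}$$
*Moreover, $\nabla_xv$ exists and is continuous on $D$.*

**Proof:** Choose $\rho>0$ such that the closed $3\rho$-neighborhood $\mathcal K'$ of $\mathcal K$ lies in $D$. Let $L$ be a Lipschitz constant of $v$ on $\mathcal K'$. Take $t\le t_0\wedge\rho$, $M>0$, and a $\delta$-optimal strategy $\xi$ with $\delta\le t$. For $s\le t$, define
$$I_s:=1_{\{|\xi_s|\le M\}},\qquad n_s:=1-\frac1t\int_0^sI_{s'}\,ds',$$
$$N^1:=\int IX^\top\sigma\,dB,\qquad N^2:=\int n\,e_1^\top\sigma\,dB,\qquad N^3:=\int In\,e_1^\top\sigma\,dB .$$
Let $\tau$ be the minimum of $t$ and the first time at which $|Z_s-z|=\rho$ or some $|N^i_s|=1$. The integrands of the $N^i$ are bounded up to $\tau$. Hence (16) and Markov's inequality give
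$$\mathbb E[n_\tau]\le\mathbb P[\tau<t]+\frac1{Mt}\,\mathbb E\int_0^t|\xi_s|\,ds\le C\sqrt t+\frac CM ,$$
with $C$ independent of $t$, $M$, $\xi$, and the point of $\mathcal K$. We now fix $t$ and $M$ so that $L\,\mathbb E[n_\tau]\le\varepsilon/2$.

For $|h|\le t/2$, put $\lambda_s:=1+he_0I_s/t$ for $s\le\tau$ and $\lambda_s:=1$ afterwards. Let $\gamma(s):=\int_0^s\lambda_{s'}\,ds'$. By Lévy's theorem, $\tilde B_{\gamma(s)}:=\int_0^s\sqrt\lambda\,dB$ defines a Brownian motion in the time-changed filtration. In the market driven by $\tilde B$, start from $(T+he_0,x+he_1,r)$ and trade at the rate
$$\tilde\xi_{\gamma(s)}:=\frac{\xi_s+he_1I_s/t}{\lambda_s},\qquad s\le\tau .$$
At time $\gamma(s)$, the remaining time is $T-s+hn_se_0$ and the position is $X_s+hn_se_1$. With $\beta:=1+he_0/t$, the wealth is
$$\begin{aligned}\tilde R_{\gamma(s)}=R_s&+(\sqrt\beta-1)(N^1_s+hN^3_s)+hN^2_s+\int_0^sb\cdot\big(\lambda(X+hne_1)-X\big)\,ds'\\&-\int_0^sI\Big[\beta f\Big(\frac{\xi+he_1/t}\beta\Big)-f(\xi)\Big]ds'.\end{aligned}$$
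The last integral involves only rates with $|\xi|\le M$, and $f\in C^1$. Therefore
$$\tilde R_{\gamma(s)}=R_s+hH_s+o(h),$$
where $H$ does not depend on $h$. Both the bound on $H$ and the error term are uniform in $s\le\tau$, in $\omega$, in $\xi$, and over $\mathcal K$.

For small $h$ the new state thus stays in $\mathcal K'$ up to time $\gamma(\tau)$. By (17), the Lipschitz bound, and the uniform continuity of $v_r$ on $\mathcal K'$,
$$v(T+he_0,x+he_1,r)\ge\mathbb E[v(T-\tau,Z_\tau)]+h\,\mathbb E[v_r(T-\tau,Z_\tau)H_\tau]-L|h|\,\mathbb E[n_\tau]-o(|h|).$$
By (12), the first term on the right is at least $v(T,z)-\delta$. The coefficient of $h$ is independent of $h$ and bounded uniformly in $\delta$. Taking for $q$ one of its limit points as $\delta\downarrow0$ proves (18).

For $e_0=0$, (18) and concavity show that the one-sided derivatives in direction $e_1$ differ by at most $2\varepsilon$. So all partial derivatives of the concave function $v(T,\cdot)$ exist on $U\times\mathbb R$, and it is differentiable there. Continuity of the gradient follows as in Lemma 3.5. $\square$

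We can now define the continuous functions $p:=\nabla_xv/v_r$ and $g:=v_r\big(b\cdot x+f^*(-p)\big)$ on $D$. In this notation, (3) reads
$$v_T-a(x)v_{rr}=g. \tag{19}$$

**Lemma 3.7** *For each fixed $x\in U$, equation (19) holds in the sense of distributions in $(T,r)$.*

**Proof:** Let $\theta$ be the exit time of $B$ from the unit ball, so that $\mathbb P[\theta\le t]$ vanishes faster than any power of $t$. Put $\Gamma_t:=x^\top\sigma B_{t\wedge\theta}$ and $z':=(x,r+\Gamma_t)$. We claim that, locally uniformly in $(T,r)$,
$$v(T,z)=\mathbb E[v(T-t,z')]+t\,g(T,z)+o(t). \tag{20}$$
The points $(T-t,z')$ stay in a compact subset of $D$. Let $y'(p',1)$ denote the gradient in $z$ at these points.

For a $t^2$-optimal strategy, (1) and (16) give
$$R_t-r-\Gamma_t=t\,b\cdot x-\int_0^tf(\xi_s)\,ds+\epsilon_t,\qquad\mathbb E|\epsilon_t|=o(t).$$
By concavity and Fenchel's inequality,
$$\begin{aligned}v(T-t,Z_t)&\le v(T-t,z')+y'\Big(t\,b\cdot x+\int_0^t\big(-p'\cdot\xi_s-f(\xi_s)\big)ds+\epsilon_t\Big)\\&\le v(T-t,z')+t\,g(T-t,z')+y'\epsilon_t .\end{aligned}$$
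Taking expectations and using (12) proves "$\le$" in (20).

For "$\ge$", apply (17) with $\tau=t\wedge\theta$ and the constant rate $\xi=\nabla f^*(-p(T,z))$. The event $\{\theta\le t\}$ contributes $o(t)$. On its complement,
$$Z_t-z'=t\big(-\xi,\;b\cdot x-f(\xi)\big)+(0,\epsilon_t),$$
where now $\epsilon_t=\int_0^t(X-x)\cdot dS$. This term is $O(t)$ on that event, and $\mathbb E|\epsilon_t|=O(t^{3/2})$. A first-order expansion in $z$, using the uniform continuity of the gradient, completes the proof of (20).

Multiply (20) by a test function $\varphi(T,r)$, integrate, and change variables. This gives
$$\iint v(T,x,r)\,\frac{\varphi(T,r)-\mathbb E[\varphi(T+t,r-\Gamma_t)]}t\,dT\,dr\longrightarrow\iint g\varphi\,dT\,dr .$$
The variable $\Gamma_t$ is bounded and centered, with $\mathbb E[\Gamma_t^2]=2a(x)t+o(t)$ and $\mathbb E|\Gamma_t|^3=O(t^{3/2})$. So the quotient converges uniformly to $-\varphi_T-a(x)\varphi_{rr}$, and its support stays in a fixed compact set. $\square$

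**Proof of Theorem 2.2:** It remains to show that $v_T$ exists and is continuous on $D$. Indeed, Lemma 3.7 then gives $v_T=g$ where $a(x)=0$. Where $a(x)>0$, it identifies the distribution $v_{rr}$ with the continuous function $(v_T-g)/a$. Since $v$ is continuous, this function is then a classical second derivative for every $T$. All assertions of the theorem follow.

*Step 1: one-sided derivatives.* For $h>0$, let
$$\Delta_h^\pm v:=\pm\frac{v(T\pm h,z)-v(T,z)}h .$$
Fix a compact $\mathcal K\subset D$ and $\varepsilon>0$, and apply (18) with $(e_0,e_1)=(1,0)$. At a point of $\mathcal K$ where $v_T$ exists, we must have $|q-v_T|\le\varepsilon$. Hence at such points
$$\Delta^-_hv-2\varepsilon\le v_T\le\Delta_h^+v+2\varepsilon,\qquad0<h\le h_0. \tag{21}$$
For each $z$, the function $v(\cdot,z)$ is locally Lipschitz, so it is the integral of its derivative. For fixed $h$, the bounds in (21) are continuous. They therefore apply to all four Dini derivatives in $T$ at every interior point of $\mathcal K$.

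Letting $h\downarrow0$ and then $\varepsilon\downarrow0$ shows that the one-sided derivatives $\partial_T^\pm v$ exist everywhere in $D$. If they agree everywhere, then $v_T$ is continuous. To see this, let the point in (21) converge with $h$ fixed, and then let $h$ and $\varepsilon$ tend to zero.

*Step 2: the one-sided derivatives agree.* If $a(x)=0$, this follows from Lemma 3.7 and the continuity of $g$. So let $a(x)>0$, fix $(T,r)$, and define
$$V^\delta(s,\rho):=\frac{v(T+\delta^2s,x,r+\delta\rho)-v(T,x,r)-\delta\rho\,v_r(T,x,r)}{\delta^2}.$$
By (15) and Lemma 3.7, the distributions $v_T$ and $v_{rr}$ are bounded near $(T,r)$. Since $v_r$ is continuous, it is Lipschitz in $r$ near this point for every fixed time. Hence there is a constant $C$ such that, on each compact set and for all small $\delta$,
$$|\partial_sV^\delta|\le C,\qquad|V^\delta(s,\rho)|\le C(|s|+\rho^2).$$
The functions $V^\delta$ are also concave in $\rho$, so they are locally equi-Lipschitz. Along a sequence $\delta\downarrow0$ they converge locally uniformly on $\mathbb R^2$ to a function $V$. By Lemma 3.7 and the continuity of $g$,
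$$V_s-a(x)V_{\rho\rho}=g(T,x,r)\quad\text{on }\mathbb R^2$$
in the sense of distributions. The right-hand side is constant, so $V_s$ is a bounded solution of the heat equation on all of $\mathbb R^2$. By Liouville's theorem, $V_s$ is constant. On the other hand, $V(0,0)=0$ and $V(\pm1,0)=\pm\partial_T^\pm v(T,x,r)$. Hence $\partial_T^+v=\partial_T^-v$. $\square$

**Proof of Proposition 2.3:** Let $\kappa'=\kappa/(\kappa-1)$, so that the exponent in (5) is $\kappa'+1$.

Suppose that $v$ is finite. We use (13) and (14) with $T=2$, $r=0$, and $t=L^{1-\kappa'}$. Since $f^*(q)\le C(1+|q|^{\kappa'})$, the last term in (14) is at most $C_2L$, with $C_2$ independent of $x$. Given $n\in\mathbb N$, choose $x$ with $|\sigma^\top x|\ge C_2+n+1$. For large $L$ we then have $G_t\le-nL$ on $E_{L,t}$. Moreover, $\mathbb E[u(G_t)^+]\le C_3$ uniformly in $t\le1$. Hence, for large $L$,
$$-\infty<v(2,x,0)\le\mathbb E[u(G_t)]\le C_3-c\,|u(-nL)|\,e^{-5L^{\kappa'+1}} .$$
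It follows that $\limsup_{L\to\infty}L^{-\kappa'-1}\log|u(-L)|\le5n^{-\kappa'-1}$ for every $n$. This proves (5).

Conversely, assume (5). Put $H_t:=\sup_{s\le t}|B_s|$ and $X_t:=\theta_tx$, where
$$\theta_t:=\Big(1-\frac1T\int_0^t(1+H_s)^{\kappa'-1}ds\Big)^+ .$$
The process $\theta$ reaches zero at a time $\zeta\le T$. Since $\int_0^T|\dot\theta_t|\,dt=1$ and $(\kappa'-1)(\kappa-1)=1$, the cost is at most $C(1+H_\zeta)$. By (9), also $R_T\ge-C(1+H_\zeta)$.

For $H_\zeta\ge2L$ to occur, $B$ must move by $L$ within time $TL^{1-\kappa'}$ after first reaching norm $L$. Thus
$$\mathbb P[H_\zeta\ge2L]\le C\exp(-cL^{\kappa'+1}).$$
So the strategy lies in $\mathcal X^\infty(T,x)$, and by (5) its expected utility is finite. $\square$

**Proof of Theorem 2.4:** (a) By Jensen's inequality and (10), the expected costs along a maximizing sequence are bounded. The sequence is therefore uniformly integrable on $[0,T]\times\Omega$. By the Dunford-Pettis and Mazur theorems, suitable convex combinations $\xi^n$ converge in $L^1$ and a.e. to some $\xi$. By concavity they are still maximizing.

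Fatou's lemma gives $\int_0^Tf(\xi_t)\,dt\le\liminf_n\int_0^Tf(\xi^n_t)\,dt$ and $\xi\in\mathcal X^1(T,x)$. The integrals $\int_0^TX^n\cdot dS$ converge to $\int_0^TX\cdot dS$ in $L^1$, and almost surely along a subsequence. In particular, the variables $u(R_T^n)^+$ are uniformly integrable. Another application of Fatou's lemma shows that $\xi$ is optimal. If $u$ is strictly increasing, uniqueness follows from the strict convexity of $f$.

(b) Let $V_t:=v(T-t,Z_t)$ for any $\xi\in\mathcal X^1(T,x)$. On every stochastic interval on which the state stays in a compact subset of $D$, we have
$$dV_t=v_r\,X_t^\top\sigma\,dB_t-v_r\big(f(\xi_t)+f^*(-p)+p\cdot\xi_t\big)\,dt. \tag{22}$$
To see this, mollify $v$ in $(T,r)$ only. The result $v^\varepsilon$ satisfies $v^\varepsilon_T-a\,v^\varepsilon_{rr}=g^\varepsilon$, where $g^\varepsilon$ is the mollification of $g$. Itô's formula applies to $v^\varepsilon$ because $X$ has finite variation. Then (22) follows, since $v^\varepsilon$, $\nabla_xv^\varepsilon$, $v^\varepsilon_r$, and $g^\varepsilon$ converge locally uniformly.

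If $\xi$ is optimal and $\tau<T$ is a stopping time, then
$$V_\tau=\mathbb E[u(R_T)\,|\,\mathcal F_\tau]\qquad\text{on }\{X_\tau\in U\}. \tag{23}$$
Here "$\ge$" is (12), and a strict inequality would allow us to improve $\xi$ by Lemma 3.4. Thus $V$ agrees with a continuous martingale on each of the above intervals, and the drift in (22) vanishes there. Countably many such intervals cover $\{t<T:X_t\in U\}$. The case of equality in Fenchel's inequality gives (6).

Conversely, let $u$ be regular and let $\xi$ satisfy (6). By (22), there are stopping times $\tau_n<T$ increasing to $T$ such that $v(T,z)=\mathbb E[V_{\tau_n}]$. By (11),
$$V_t\le u\big(R_t+(T-t)b\cdot X_t+k(T-t)\big).$$
The right-hand side has an integrable upper bound and tends to $u(R_T)$ as $t\uparrow T$. Fatou's lemma gives $v(T,z)\le\mathbb E[u(R_T)]$.

(c) The first equation follows from (6) and the continuity of $p$. Let $\tau<\zeta$ be a stopping time up to which $S$ is bounded and the state stays in a compact subset of $D\cap\{\Sigma x\ne0\}$. Use the optimal rate $\xi$ from the nearby initial state $(x+h,r+h')$. Then (17) gives
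$$v(T,x+h,r+h')\ge\mathbb E\big[v(T-\tau,X_\tau+h,R_\tau+h'+h\cdot S_\tau)\big].$$
By (23), equality holds for $(h,h')=0$. Differentiating there yields
$$Y_0=\mathbb E[Y_\tau],\qquad Y_0p_0=\mathbb E[Y_\tau(p_\tau+S_\tau)].$$
Since $\tau$ was arbitrary, $Y$ and $Y(p+S)$ are local martingales on $[0,\zeta)$.

We next identify $Y$. Since $v_{rr}$ is continuous, we have, locally uniformly,
$$v_r=\frac{v(\cdot,\cdot,r+\sqrt\delta)-v(\cdot,\cdot,r-\sqrt\delta)}{2\sqrt\delta}+o(\sqrt\delta).$$
Since $v\in C^1$, a change of $(T,x)$ by $O(\delta)$ changes the numerator by $o(\delta)$, and hence changes $v_r$ by $o(\sqrt\delta)$. Up to $\tau$ the position is Lipschitz in time. So the increments over time steps of length $\delta$ satisfy
$$\Delta Y=v_{rr}\,\Delta R+o\big(\sqrt\delta+|\Delta R|\big).$$
The continuous local martingale $Y-\int v_{rr}X^\top\sigma\,dB$ therefore has zero quadratic variation, which proves the third equation in (7). The second equation holds with
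$$N_t=p_t-p_0+S_t-\sigma\Big(B_t+\int_0^tA_s\sigma^\top X_s\,ds\Big),$$
and the product rule shows that $YN$ is a local martingale.

(d) For $d=1$, let $\|\cdot\|$ be the absolute value. Since $tf(x'/t)$ is nonincreasing in $t$ and $f$ is superlinear, there is a $K\ge\|x\|$, $K>0$, such that $\ell(t,x')\le0$ whenever $t\le T$ and $\|x'\|\ge K$. If $b=0$ and $x\neq0$, we may take $K=\|x\|$.

Given $\xi\in\mathcal X^1(T,x)$, put
$$\theta_t:=\frac K{\max\big(K,\sup_{s\le t}\|X_s\|\big)},\qquad\tilde X_t:=\theta_tX_t .$$
For a.e. $t$, the rate $\tilde\xi_t$ is either $\theta_t\xi_t$ or the $\Lambda$-orthogonal projection of $\theta_t\xi_t$ onto the orthogonal complement of $X_t$. In both cases $f(\tilde\xi_t)\le\theta_tf(\xi_t)$. Hence $\tilde\xi\in\mathcal X^\infty(T,x)$, and $\|\tilde X\|\le K$.

For $s\in(0,1)$, let $\tau_s:=T\wedge\inf\{t:\|X_t\|>K/s\}$. Then $\theta_t=\int_0^11_{\{t\le\tau_s\}}\,ds$, and the stochastic Fubini theorem gives
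$$\tilde R_T\ge r+\int_0^T\theta_t\,dR_t=\int_0^1R_{\tau_s}\,ds .$$
By (11) and the choice of $K$, we have $\mathbb E[R_T\,|\,\mathcal F_{\tau_s}]\le R_{\tau_s}$. Two applications of Jensen's inequality now yield
$$\mathbb E[u(\tilde R_T)]\ge\int_0^1\mathbb E[u(R_{\tau_s})]\,ds\ge\mathbb E[u(R_T)].$$
Together with (a), this proves (d). $\square$

**Proof of Theorem 2.5:** Both utility functions are regular. By Theorem 2.4 and the proof of its part (d), the optimal strategy from any initial state with $x\neq0$ is unique and satisfies $\|X_t\|\le\|x\|$. Let $v^1,v^2$ be the two value functions.

Suppose that $\psi:=u_2'/u_1'$ is not constant. After exchanging the indices if necessary, we have $\psi'>0$ on some interval $[\rho-2\eta,\rho+2\eta]$. For $t<T$, put
$$W_t:=R_t-(T-t)f\Big(\frac{X_t}{T-t}\Big).$$

*Step 1: reduction to an order with little risk.* Let $0<\varepsilon^2<\|x\|^2T$. Along the common optimal strategy, let $\tau$ be the first time at which $\|X_t\|^2(T-t)=\varepsilon^2$. We claim that $|W_\tau-\rho|<\eta$ with positive probability.

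Take $L>|W_0|+|\rho|+\eta$, and let $\tau'$ be the minimum of $\tau$ and the exit time of $W$ from $(-L,L)$. Up to $\tau'$, the state stays in a compact subset of $D\cap\{x\ne0\}$. By (6), the rate $\xi$ and the drift of $W$ are bounded there, and $c\le d\langle W\rangle_t/dt\le C$ with $c>0$. In particular, there is a $t_1>0$ such that $\tau\ge t_1$ on $\{\tau'=\tau\}$.

By the Girsanov and Dambis-Dubins-Schwarz theorems, $W_t=\beta_{\langle W\rangle_t}$ for $t\le\tau'$, where $\beta$ is a Brownian motion started at $W_0$ under an equivalent measure, on an extension of the probability space. With positive probability, $\beta$ stays in $(-L,L)$ on $[0,CT]$ and in $(\rho-\eta,\rho+\eta)$ on $[ct_1,CT]$. On this event $\tau'=\tau$, and the claim follows.

By (23), the part of the strategy after $\tau$ is almost surely optimal for both investors. Let $T_0$ denote the original horizon. For every small $\varepsilon$ we have thus found a state, again denoted by $(T,x,r)$, at which the optimal strategies coincide and
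$$T\le T_0,\qquad\|x\|^2T=\varepsilon^2,\qquad|W_0-\rho|<\eta .$$
From now on we start at this state, and constants do not depend on $\varepsilon$.

*Step 2: the cost fluctuates less than the revenues.* Write $W_t=W_0+M_t-J_t$, where $M=\int X^\top\sigma\,dB$ and
$$J_t=\int_0^tf(\xi_s)\,ds+(T-t)f\Big(\frac{X_t}{T-t}\Big)-Tf\Big(\frac xT\Big).$$
By Jensen's inequality, $J$ is nondecreasing and its middle term vanishes as $t\uparrow T$. So $J$ is continuous on $[0,T]$, and $R_T=W_0+M_T-J_T$. Also $\langle M\rangle_T\le C\varepsilon^2$.

Selling at a constant rate from time $t$ on gives conditionally normal revenues with mean $W_t$ and variance at most $C\varepsilon^2$. Since risk aversion is bounded, comparison with an exponential utility function [13] shows that their certainty equivalent is at least $W_t-C\varepsilon^2$. Thus (23) and Jensen's inequality give $\mathbb E[J_T-J_t\,|\,\mathcal F_t]\le C\varepsilon^2$. The energy inequality for continuous increasing processes [6, Chapter VI] turns this into $\mathbb E[J_T^n]\le n!\,(C\varepsilon^2)^n$ for all $n$. Consequently, for small $\varepsilon$,
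$$\mathbb E[J_T^2]\le C\varepsilon^4,\qquad\mathbb E\big[e^{(|M_T|+J_T)/\varepsilon}\big]\le C. \tag{24}$$

If $\|X\|$ falls to $\|x\|/2$ before time $\varepsilon T$, then by Jensen's inequality the cost is at least
$$\chi:=\varepsilon Tf\Big(\frac x{2\varepsilon T}\Big).$$
By (8), $Tf(x/T)\le C\varepsilon^{\min_j\kappa_j-1}\chi$. The speed $\|x\|/(2\varepsilon T)=\frac12T^{-3/2}$ is bounded away from zero, so we also have $\chi\ge c\|x\|\ge c\varepsilon/\sqrt{T_0}$. The expected cost is at most $Tf(x/T)+C\varepsilon^2$, and is therefore $o(\chi)$.

By Markov's inequality, $\|X\|$ stays above $\|x\|/2$ on $[0,\varepsilon T]$ with probability at least $1/2$ when $\varepsilon$ is small. Since $\Sigma$ is positive definite, $\mathbb E[M_T^2]\ge c\varepsilon^3$. With (24) we obtain
$$\nu:=\operatorname{var}(R_T)^{1/2}\ge c\,\varepsilon^{3/2}. \tag{25}$$

*Step 3: a common first-order condition.* The strategy $(1+h)\xi$ liquidates $(1+h)x$. Started from the wealth $r+h'$, it gives a lower bound for $v^i(T,(1+h)x,r+h')$, with equality at $h=h'=0$. By (24) and the bound on risk aversion, we may differentiate this bound under the expectation. We get
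$$\frac{x\cdot\nabla_xv^i}{v^i_r}(T,x,r)=\frac{\mathbb E[u_i'(R_T)\,\Xi]}{\mathbb E[u_i'(R_T)]},\qquad\Xi:=M_T-\sum_j\kappa_j\lambda_j\int_0^T\|\xi_t\|^{\kappa_j}dt .$$
By (6) and continuity, $\nabla_xv^i/v^i_r=-\nabla f(-\dot X_0)$ for both $i$. So the left-hand side does not depend on $i$.

Up to an additive constant, $\Xi=R_T-J'$, where
$$J':=\sum_j(\kappa_j-1)\lambda_j\Big(\int_0^T\|\xi_t\|^{\kappa_j}dt-T\|x/T\|^{\kappa_j}\Big).$$
Each bracket is nonnegative, so $0\le J'\le CJ_T$. Let $(\bar R,\bar J')$ be an independent copy of $(R_T,J')$, and put
$$\Psi:=u_1'(R_T)\,u_1'(\bar R)\,\big(\psi(R_T)-\psi(\bar R)\big).$$
The equality of the two quotients is then equivalent to
$$\mathbb E\big[\Psi\,(R_T-\bar R)\big]=\mathbb E\big[\Psi\,(J'-\bar J')\big]. \tag{26}$$

When $R_T$ and $\bar R$ both lie in $[\rho-2\eta,\rho+2\eta]$, the variable $\Psi$ is $R_T-\bar R$ times a factor between two positive constants. By (24), the complementary event has probability $O(e^{-\eta/\varepsilon})$, and the integrands in (26) and $(R_T-\bar R)^2$ are bounded in $L^2$. Hence (24), (26), and the Cauchy-Schwarz inequality give
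$$c\,\nu^2\le C\nu\,\varepsilon^2+Ce^{-\eta/(2\varepsilon)} .$$
This contradicts (25) for small $\varepsilon$. So $\psi$ is constant, which is the first assertion.

Finally, suppose that the optimal strategy $\xi$ for $u_1$ is deterministic. Then $R_T$ has a nondegenerate normal distribution. Put
$$\alpha:=-\frac{\mathbb E[u_1''(R_T)]}{\mathbb E[u_1'(R_T)]}\ge0 .$$
If $\alpha=0$, then $u_1$ is linear. Let $\alpha>0$. The derivatives of a normal expectation of $u_1$ with respect to the mean and the variance are $\mathbb E[u_1']$ and $\frac12\mathbb E[u_1'']$. Hence $\xi$ satisfies the first-order condition for the concave functional $\mathbb E[R_T]-\frac\alpha2\operatorname{var}(R_T)$ on deterministic strategies, and so maximizes it. By [16, Theorem 2.2], this maximizer is optimal in $\mathcal X^\infty(T,x)$ for $u_2(s)=-e^{-\alpha s}$. By Theorem 2.4(d), it is also optimal in $\mathcal X^1(T,x)$. The first assertion now shows that $u_1$ is exponential. $\square$

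## References

- [1] Almgren, R. *Optimal execution with nonlinear impact functions and trading-enhanced risk*. Applied Mathematical Finance 10, 1-18 (2003).
- [2] Almgren, R., Chriss, N. *Optimal execution of portfolio transactions*. J. Risk 3, 5-39 (2001).
- [3] Almgren, R., Lorenz, J. *Adaptive arrival price*. In: Algorithmic Trading III, Institutional Investor Journals (2007).
- [4] Benveniste, L., Scheinkman, J. *On the differentiability of the value function in dynamic models of economics*. Econometrica 47, 727-732 (1979).
- [5] Bertsimas, D., Lo, A. *Optimal control of execution costs*. J. Financial Markets 1, 1-50 (1998).
- [6] Dellacherie, C., Meyer, P.-A. *Probabilities and potential B*. Amsterdam: North-Holland (1982).
- [7] Graewe, P., Horst, U., Séré, E. *Smooth solutions to portfolio liquidation problems under price-sensitive market impact*. Stochastic Process. Appl. 128, 979-1006 (2018).
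- [8] Guasoni, P., Rásonyi, M. *Hedging, arbitrage and optimality with superlinear frictions*. Ann. Appl. Probab. 25, 2066-2095 (2015).
- [9] Krylov, N. V. *Quasiderivatives and interior smoothness of harmonic functions associated with degenerate diffusion processes*. Electron. J. Probab. 9, 615-633 (2004).
- [10] Lazgham, M. *Regularity properties in a state-constrained expected utility maximization problem*. arXiv:1510.03079 (2015).
- [11] Lazgham, M. *Viscosity properties with singularities in a state-constrained expected utility maximization problem*. arXiv:1510.03584 (2015).
- [12] Min, S., Moallemi, C., Maglaras, C. *Risk-sensitive optimal execution via a conditional value-at-risk objective*. arXiv:2201.11962 (2022).
- [13] Pratt, J. *Risk aversion in the small and in the large*. Econometrica 32, 122-136 (1964).
- [14] Rockafellar, R. T. *Convex analysis*. Princeton University Press (1970).
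- [15] Rockafellar, R. T., Uryasev, S. *Conditional value-at-risk for general loss distributions*. J. Banking and Finance 26, 1443-1471 (2002).
- [16] Schied, A., Schöneborn, T. *Optimal basket liquidation with finite time horizon for CARA investors*. Preprint (2008).
- [17] Schied, A., Schöneborn, T. *Risk aversion and the dynamics of optimal liquidation strategies in illiquid markets*. Finance Stoch. 13, 181-204 (2009).
- [18] Schied, A., Schöneborn, T., Tehranchi, M. *Optimal basket liquidation for CARA investors is deterministic*. Applied Mathematical Finance 17, 471-489 (2010).
- [19] Schöneborn, T. *Adaptive basket liquidation*. Finance Stoch. 20, 455-493 (2016).
- [20] Simon, L. *Schauder estimates by scaling*. Calc. Var. Partial Differential Equations 5, 391-407 (1997).
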